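# On the Stability of Degenerate MAP Solutions in Hidden Markov Processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Maximum a posteriori (MAP) estimation of the binary symmetric hidden Markov process has exponentially many solutions once the noise exceeds a threshold. We ask when such a degeneracy survives a small change of the model, and answer this for every finite hidden chain with positive transition probabilities. The answer depends on one number $L$, the length of the shortest negative cycle of $2\times2$ minors of the transition matrix. It is shown that $L$ takes only the values $1,2,3,4,\infty$. For $L=\infty$, which includes the ferromagnetic binary chain, almost every noise channel gives a unique solution for every observed sequence. For finite $L$ there are exponentially many solutions on an open set of models, and the ground-state entropy for a typical channel with $n$ output letters is asymptotically proportional to $n^{-L}$. For symmetric models with three or more states we find the exact noise level at which the degeneracy becomes stable.

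## 1 Introduction

The hidden sequence of a hidden Markov model (HMM) is usually estimated by maximizing its posterior probability. The Viterbi algorithm returns one maximizer, but there may be many. Allahverdyan and Galstyan [1] mapped the binary symmetric HMM to an Ising chain in random fields. They found that above a noise threshold the number of MAP solutions grows exponentially with the length, so that the chain has a positive ground-state entropy $\theta$. They attributed this to the competition between observations and dynamics, and expected most of their findings to carry over to more general models.

However, the ties in their model rest on an exact symmetry: an error on the letter $+1$ costs precisely as much as an error on the letter $-1$. A model fitted to data has no reason to keep this symmetry. It is therefore natural to ask which hidden processes can have a degeneracy that survives *every* small change of the parameters, and how large it is.

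We attach to the hidden process a *frustration length* $L$, which is read off from the signs of the $2\times2$ minors of its transition matrix. The main findings are as follows.

1. For any number of hidden states, $L\in\{1,2,3,4,\infty\}$, and all five values occur. An invertible transition matrix has $L=\infty$ exactly when the states can be ordered so that all its $2\times2$ minors are non-negative.
2. If $L=\infty$, then for almost every channel each observed sequence has a unique MAP solution, and $\theta=0$. Thus the entropy found in [1] is destroyed by almost every perturbation of the channel.
3. If $L<\infty$, then for every alphabet of $n\ge L+3$ letters there is an open set of channels with a stable positive entropy. For a uniformly random channel, $n^L\theta$ converges in probability to a finite positive constant as $n\to\infty$.
4. The symmetric $k$-state model with coupling $J$ and field $h$ has $\theta>0$ for $h\le2J$. For $k=2$ this is never stable. For $k\ge3$ it is stable precisely when $h<3J/2$.

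The paper is organized as follows. Section 2 defines the entropy and the notion of stability. Section 3 introduces $L$ and finds its possible values. Section 4 relates $L$ to ties between hidden sequences, and Section 5 derives the consequences for MAP inference. We close with a discussion of related work.

## 2 Degeneracy of MAP estimation: general description

The hidden process is a stationary Markov chain on $k\ge2$ states, with transition probabilities $p(x'|x)>0$ and stationary distribution $p_{\rm st}$. It is observed through a memoryless channel $\pi(y|x)>0$ with $n\ge2$ letters. For an observed word $\mathbf y=(y_1,\dots,y_N)$, the MAP solutions are the paths $\mathbf x$ minimizing
$$H(\mathbf y,\mathbf x)=-\ln[\mathbf p(\mathbf y|\mathbf x)\,\mathbf p(\mathbf x)].$$
Let $\mathcal N(\mathbf y)$ be their number. We write $\mathcal N_{ab}(y_1,\dots,y_m)$ for the number of minimizers of
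$$-\sum_{t=0}^{m}\ln p(x_{t+1}|x_t)-\sum_{t=1}^m\ln\pi(y_t|x_t)\tag{1}$$
with the boundary states $x_0=a$ and $x_{m+1}=b$ fixed.

As in [1], we take the zero-temperature limit after $N\to\infty$, so that nearly optimal paths are also counted. If $\Theta_T(\mathbf y)$ is the Shannon entropy of the distribution proportional to $e^{-H(\mathbf y,\mathbf x)/T}$, then
$$\theta=\lim_{T\to0}\ \limsup_{N\to\infty}\frac1N\,\mathbb E\,\Theta_T(\mathbf y).\tag{2}$$
The outer limit exists because $\Theta_T$ is monotone in $T$.

Condition on the states at every $(m+1)$-th site. The blocks between these sites become independent, and each conditioned site contributes at most $\ln k$ to the entropy. As $T\to0$, the entropy of a block tends to $\ln\mathcal N_{ab}$, uniformly over the finitely many words and boundary states. On the other hand $\Theta_T\ge\ln\mathcal N$, and in a MAP solution each block can be replaced by any minimizer of (1) with the same boundary states. Hence, for every $m$ (cf. [5]),
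$$\frac{\mathbb E\min_{a,b}\ln\mathcal N_{ab}(y_1,\dots,y_m)}{m+1}\ \le\ \theta\ \le\ \frac{\ln k+\mathbb E\max_{a,b}\ln\mathcal N_{ab}(y_1,\dots,y_m)}{m+1}.\tag{3}$$
The same bounds hold for all limit points of $\frac1N\mathbb E\ln\mathcal N$. We use $\theta$ only through (3), so our results also apply to the count of exact solutions.

Every word has positive probability. Therefore $\theta>0$ if a single word has $\mathcal N_{ab}\ge2$ for all $a,b$. Also $\theta=0$ if $\mathcal N_{ab}=1$ for all words and all $a,b$.

We need three more notions.

- A model $(p,\pi)$ is *stably degenerate* if $\theta>0$ throughout a neighbourhood of $(p,\pi)$.
- A channel is *generic* for $p$ if no non-trivial integer combination of the numbers $\ln\pi(y|x)$ equals an integer combination of the numbers $\ln p(x'|x)$ and $\ln p_{\rm st}(x)$. Each of these countably many relations defines a level set of a non-constant analytic function of $\pi$. So for every $p$, almost every channel is generic.
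- A letter $y$ *pins* the state $a$ if $\pi(y|a)>R\,\pi(y|b)$ for all $b\ne a$, where $R=(\max p/\min p)^2$. Changing one state affects at most two factors of $\mathbf p(\mathbf x)$. Hence every minimizer equals $a$ wherever $y$ is observed. Such letters are the simplest case of the barriers of [6].

## 3 Frustration of the hidden process

### 3.1 Definition.

A *pair* $\alpha=(a,b)$ consists of two distinct states. We identify it with the vector $e_a-e_b$, so that $-\alpha=(b,a)$. For a function $f$ on the states we put $f(\alpha)=f(a)-f(b)$, and say that $f$ *separates* $\alpha$ if $f(\alpha)\neq0$. For $\alpha=(a,b)$ and $\beta=(c,d)$, let
$$K(\alpha,\beta)=\ln\frac{p(c|a)\,p(d|b)}{p(d|a)\,p(c|b)}.\tag{4}$$
This has the sign of the corresponding $2\times2$ minor, and it is bilinear in the vectors $\alpha,\beta$. We regard $K(\alpha,\cdot)$ and $K(\cdot,\beta)$ as functions on the states, defined up to additive constants.

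A *walk* of length $r\ge1$ is a sequence of pairs $\alpha_0,\dots,\alpha_r$ with $\prod_{t<r}K(\alpha_t,\alpha_{t+1})\ne0$. Its sign is the sign of this product, and it is closed if $\alpha_r=\alpha_0$. The sign of a closed walk does not change when one of its pairs is reversed.

*The frustration length $L$ is the least length of a negative closed walk. If there is none, $L=\infty$.*

Call $\alpha$ *active* if both $K(\alpha,\cdot)$ and $K(\cdot,\alpha)$ are non-constant. All pairs of a closed walk are active.

Any two non-constant functions $f,g$ separate a common pair. Indeed, let $f(a)\ne f(b)$. If $g(a)=g(b)$, take $c$ with $g(c)\ne g(a)$, and then $(a,c)$ or $(b,c)$ will do. Consequently,
$$\text{there is a walk of length two from any active pair to any active pair.}\tag{5}$$

### 3.2 Examples.

**$L=1$.** This means that $p(a|a)p(b|b)<p(a|b)p(b|a)$ for some pair. An example is the binary symmetric chain with flip probability $q>1/2$.

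**$L=2$.** On the states $1,\dots,4$, let $p(b|a)$ be proportional to $2$ for $b\le a$ and to $1$ for $b>a$. Then $K(\alpha,\alpha)=\ln2$ for all $\alpha$. But for $\alpha=(1,3)$ and $\beta=(2,4)$ we have $K(\beta,\alpha)=-K(\alpha,\beta)=\ln 2$.

**$L=3$.** For the Potts chain $p(b|a)\propto e^{J\delta_{ab}}$ with $J>0$ and $k\ge3$, the form $K$ is $J$ times the scalar product. This excludes $L\le2$, while the triangle $(1,2),(2,3),(3,1)$ is negative.

**$L=4$.** Take two independent copies of the binary symmetric chain with $q<1/2$. The states are the corners of a square, and $K$ is a positive multiple of the scalar product of their differences. These have the directions $(1,0),(1,1),(0,1),(-1,1)$, which form a negative closed walk. Any three of them include two perpendicular ones, and a closed walk using at most two directions is positive.

**$L=\infty$.** Suppose the states can be ordered so that all $2\times2$ minors are non-negative, i.e. the matrix is totally positive of order two (TP$_2$). Orienting all pairs by this order shows that no closed walk is negative. This covers every two-state chain with $p(1|1)+p(2|2)\ge1$, and in particular the chain studied in [1].

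### 3.3 Unfrustrated processes.

The last example has a converse, which is close to known facts about supermodular and sign-symmetric matrices [7, 8, 9]. Let $L=\infty$, and assume that no two rows and no two columns of the transition matrix are proportional. Then all pairs are active.

Fix a pair $\alpha_0$. By (5) there are walks from $\alpha_0$ to any $\beta$ and back. Hence all walks from $\alpha_0$ to $\beta$ have the same sign $\chi(\beta)$. Clearly
$$\chi(-\beta)=-\chi(\beta),\qquad \chi(\alpha)K(\alpha,\beta)\chi(\beta)\ge0.$$
Declare $a<b$ if $\chi(a,b)=+1$. If this relation were not transitive, three pairs with $\chi=+1$ would satisfy $\beta_1+\beta_2+\beta_3=0$. Choosing $\alpha$ with $\chi(\alpha)=+1$ and $K(\alpha,\beta_1)\ne0$, we would get $0=\sum_iK(\alpha,\beta_i)>0$.

Thus, *for a transition matrix without proportional rows or columns, $L=\infty$ if and only if it is TP$_2$ for some ordering of the states.*

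### 3.4 Possible values of $L$.

We now show that the examples exhaust all values of $L$. Suppose that $5\le L<\infty$.

Call $f,g$ *similarly ordered* if $f(\gamma)g(\gamma)\ge0$ for all pairs $\gamma$, and *oppositely ordered* if $f$ and $-g$ are similarly ordered. Similarly ordered functions have a common maximizer and a common minimizer, namely those of their sum.

All closed walks of length at most four are positive. Together with (5), this gives the following rule.

> (∗) For active $\alpha,\beta$, all walks of length one or two from $\alpha$ to $\beta$, or from $\beta$ to $\alpha$, have the same sign. The functions $K(\alpha,\cdot)$ and $K(\cdot,\beta)$ are similarly ordered if this sign is $+$, and oppositely ordered if it is $-$.

*Step 1: $L=5$.* Let $\beta_0,\beta_1,\beta_2,\beta_3$ be consecutive pairs of a shortest negative closed walk. This piece has the opposite sign to the two-step walks from $\beta_0$ to $\beta_3$, since otherwise the closed walk could be shortened. By (∗), returning from $\beta_3$ to $\beta_0$ in two steps gives a negative closed walk of length five.

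*Step 2: relations along the walk.* Orient the five pairs so that $K(\beta_s,\beta_{s+1})<0$ for all $s\in\mathbb Z_5$. Define the non-constant functions
$$\phi_s=-K(\beta_{s-1},\cdot),\qquad\psi_s=K(\cdot,\beta_{s+1}),$$
normalized to have minimum zero. The sign in (∗) is $-$ for $\beta_s,\beta_{s\pm1}$ and $+$ for $\beta_s,\beta_{s\pm2}$. Hence
$$\psi_s\text{ is ordered oppositely to }\phi_s,\ \phi_{s-1},\text{ and similarly to }\phi_{s+1},\ \phi_{s+3}.\tag{6}$$

Next, $K(\beta_s,\beta_{s+2})=0$. Otherwise it is positive by (∗), and omitting $\beta_{s+1}$ leaves a negative closed walk of length four. Thus neither $\phi_{s-1}$ nor $\psi_{s+1}$ separates $\beta_s$.

By (6), any pair separated by both $\phi_s$ and $\psi_s$ can, suitably oriented, replace $\beta_s$ with all five steps remaining negative. This replacement does not change $\phi_{s-1}$ or $\psi_{s+1}$. Therefore
$$\text{a pair separated by both }\phi_s,\psi_s\text{ is separated by neither }\phi_{s-1}\text{ nor }\psi_{s+1}.\tag{7}$$

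*Step 3: supports.* Let $U_s=\{\phi_s>0\}$ and $V_s=\{\psi_s>0\}$. Call $s$ *low* if $\phi_s,\psi_s$ have a common minimizer, and *high* if they have a common maximizer.

Every $s$ is low or high. To see this, use (6) to choose a state $c$ with $\phi_s$ maximal and $\psi_s$ minimal, and a state $d$ with the reverse properties. If $s$ is neither low nor high, then every state is separated by both functions from $c$, or by both from $d$. The pair $(c,d)$ is also separated by both. Then (7) makes $\phi_{s-1}$ constant, which is false.

Reversing all five pairs interchanges low and high, so we may assume that $0$ is low.

Let $s$ be low. Comparison with the common minimizer shows that $U_s$ and $V_s$ are disjoint. By (7), applied to $U_s\times V_s$, the functions $\phi_{s-1}$ and $\psi_{s+1}$ are constant on $U_s\cup V_s$. They are ordered oppositely to $\psi_s$ and $\phi_s$ respectively, so these constants are their minima:
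$$U_s\cap V_s=\emptyset,\qquad\phi_{s-1}=\psi_{s+1}=0\ \text{ on }U_s\cup V_s.\tag{8}$$
If $s+1$ were high, then (8) at $s+1$, for the reversed pairs, would make $\phi_s$ maximal wherever $\psi_{s+1}$ is not maximal. But both vanish on $V_s$. So all indices are low, and (8) holds for all $s$. Moreover, by (6),
$$V_s\text{ meets }U_{s+1}\text{ and }U_{s+3}.\tag{9}$$

*Step 4: contradiction.* Choose $u\in U_0\cap V_2$, $d\in V_0$ and $c\in U_2$. Replace $\beta_0$ by $(u,d)$ and $\beta_2$ by $(c,u)$. This leaves $\phi_0,\psi_0,\phi_2,\psi_2$ unchanged, so $0$ is still low and (8), (9) hold for the new walk. From now on all symbols refer to this walk.

Put $\gamma=\beta_0+\beta_2=e_c-e_d$. Then
$$\Psi:=\psi_1+\psi_4=K(\cdot,\gamma),\qquad\Phi:=\phi_1+\phi_3=-K(\gamma,\cdot).$$
By (8), $\Psi$ vanishes on $V_0$ and $\Phi$ vanishes on $U_2$. Neither vanishes identically, so $\gamma$ is an active pair.

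Take $z\in V_3\cap U_4$. Since $U_1\cap V_1=\emptyset$, at least one of the following cases occurs. The signs are read from (8), and the sets are non-empty by (9).

- If $z\notin V_1$, then $(\phi_4,\Psi)$ has the signs $(+,0)$ at $z$, $(0,+)$ on $V_4$, $(+,+)$ on $U_4\cap V_1$, and $(0,0)$ on $V_0$.
- If $z\notin U_1$, then $(\psi_3,\Phi)$ has the signs $(+,0)$ at $z$, $(0,+)$ on $U_3$, $(+,+)$ on $V_3\cap U_1$, and $(0,0)$ on $U_2$.

In either case the two functions are neither similarly nor oppositely ordered. This contradicts (∗), applied to $\beta_3,\gamma$ or to $\gamma,\beta_4$. We have proved that
$$L\in\{1,2,3,4,\infty\}.\tag{10}$$

## 4 Ties between hidden sequences

### 4.1 Exchange relation.

Let the channel be generic. Suppose that a word $\mathbf y$ has more than one minimizer, either of $H$ or of (1). Choose distinct minimizers $\mathbf x,\mathbf x'$ that differ at as few sites as possible. Let $i$ and $j$ be the first and last such sites, and put $\alpha_t=e_{x_t}-e_{x'_t}$.

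Exchanging the parts of the two paths after site $t$ changes the sum of their energies by $K(\alpha_t,\alpha_{t+1})$. This number is therefore non-negative. If it vanished for some $i\le t<j$, both new paths would be minimizers, and each would differ from $\mathbf x$ at a smaller positive number of sites. Hence
$$K(\alpha_t,\alpha_{t+1})>0,\qquad i\le t<j.\tag{11}$$
In particular $\alpha_i,\dots,\alpha_j$ are all non-zero.

The two energies are equal and the channel is generic. So each $\ln\pi(y|x)$ enters them equally often:
$$\sum_{t:\ y_t=y}\alpha_t=0\qquad\text{for every letter }y.\tag{12}$$

Let $t$ be the first site of $[i,j]$ whose letter does not occur again in $(t,j]$. By (12), $-\alpha_t$ is a sum of pairs $\alpha_s$ with $i\le s<t$. Thus $t>i$. Since $K(\alpha_{t-1},\alpha_t)>0$, bilinearity gives $K(\alpha_{t-1},\alpha_s)<0$ for one of these $s$. By (11), the closed walk $\alpha_s,\dots,\alpha_{t-1},\alpha_s$ is negative, so $t-i\ge L$.

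Call a site a *repeat* if its letter occurs again later in the word. All of the sites $i,\dots,t-1$ are repeats. We conclude:
$$\textit{for a generic channel, a word with fewer than $L$ repeats has }\ \mathcal N=\mathcal N_{ab}=1.\tag{13}$$

### 4.2 Mapping to the Ising model.

Conversely, for finite $L$ we construct a stable tie with exactly $L$ repeats.

Orient a shortest negative closed walk so that its first $L-1$ steps are positive, and extend it by $\alpha_{t+L}=-\alpha_t$. Then $K_t=K(\alpha_t,\alpha_{t+1})$ is positive and $L$-periodic. Shift the index so that $K_0=\min_tK_t$. Write $\alpha_t=(a_t,b_t)$, so that $a_{t+L}=b_t$ and $b_{t+L}=a_t$.

Consider a word $y_0y_1\dots y_{2L+1}$ with $y_{t+L}=y_t$ for $1\le t\le L$, and otherwise distinct letters. Let $y_0$ pin $a_0$, and let $y_{2L+1}$ pin $b_1$. For $1\le t\le L$, let $\pi(y_t|x)<\pi(y_t|a_t)/R$ for all $x\notin\{a_t,b_t\}$. Then every minimizer has $x_t\in\{a_t,b_t\}$ at all sites.

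Encode $a_t$ by the spin $\sigma_t=+1$ and $b_t$ by $\sigma_t=-1$. The energy becomes that of a ferromagnetic Ising chain with couplings $K_t/4$. Its fields change sign under $t\to t+L$, because this shift interchanges the two labels. The ratios $\pi(y_t|a_t)/\pi(y_t|b_t)$ are still free, and we choose them so that, up to a constant,
$$H=-\frac14\sum_{t=0}^{2L}K_t\sigma_t\sigma_{t+1}+\eta\sum_{t=1}^L(\sigma_t-\sigma_{t+L}),\qquad0<\eta<\frac{K_0}{2L}.\tag{14}$$

Since $\sigma_0=+1$ and $\sigma_{2L+1}=-1$, the number of domain walls is odd. A single wall between the sites $j$ and $j+1$ costs
$$K_j/2+2\eta\min(j,2L-j).$$
Three or more walls cost at least $3K_0/2-2L\eta>K_0/2$. So there are exactly two minimizers, with $j=2L$ and $j=0$:
$$(a_0,a_1,\dots,a_{2L},b_1)\qquad\text{and}\qquad(a_0,b_1,\dots,b_{2L},b_1).\tag{15}$$

Both paths traverse the cycle $a_1\to\dots\to a_{2L}\to a_1$ once and make the further step $a_0\to b_1$. Both emit each $y_t$, $1\le t\le L$, once from $a_t$ and once from $b_t$. Their energies are therefore equal for *all* values of the parameters. All other comparisons above are strict and finite in number.

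Hence *the paths (15) remain the only minimizers on an open set of transition probabilities and likelihood ratios $\pi(y_t|x)/\pi(y_t|x')$.* Physically, the optimal path has twice the period of the observations, and the wall between its two phases can be moved by one full period at no cost.

## 5 MAP inference

### 5.1 The regime $L=\infty$.

Here (13) applies to every word. By (3), *for every alphabet and every generic channel, each observed sequence has a unique MAP solution, and $\theta=0$.* In particular, no model with $L=\infty$ is stably degenerate. This includes the ferromagnetic binary model of [1] at every noise level.

### 5.2 The regimes $L=1,2,3,4$.

Section 4.2 prescribes only the likelihood ratios of $L+2$ letters. If $n\ge L+3$, we can give these letters small probabilities and normalize the channel with the remaining ones. The word constructed there has $\mathcal N_{ab}=2$ for all $a,b$. So *for every $n\ge L+3$ there is a non-empty open set of stably degenerate channels.* By (10), seven letters always suffice.

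We now find the size of the entropy for typical channels. For a channel $\pi_n$ with $n$ letters, let $v_y\in(0,\infty)^k$ be the vector $v_y(x)=n\,\pi_n(y|x)$, and let $\nu_n=\frac1n\sum_y\delta_{v_y}$. Consider any sequence of channels such that:

(a) each $\pi_n$ is generic;

(b) $\nu_n$ converges weakly to a probability measure $\nu$ on $(0,\infty)^k$, under which the vector of ratios $(v(x)/v(1))_{x\ne1}$ has an everywhere positive density;

(c) $\sup_n\int|v|^6\,d\nu_n<\infty$.

A uniformly random channel is obtained by normalizing the first $n$ terms of $k$ independent sequences of i.i.d. standard exponential variables. It is almost surely generic. By the law of large numbers it also satisfies (b) and (c) almost surely, with $\nu$ a product of exponential laws.

*Decomposition into blocks.* The vectors of pinning letters form a non-empty open cone. By (b), there is $\delta>0$ such that, for all large $n$, every state emits a pinning letter with probability at least $\delta$.

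Define $G_m(y_0,\dots,y_{m+1})=\ln\mathcal N_{ab}(y_1,\dots,y_m)$ if $y_0$ pins some $a$, $y_{m+1}$ pins some $b$, and no letter between them pins. Otherwise put $G_m=0$.

For a long word, $\ln\mathcal N_{ab}$ is the sum of the $G_m$ over its subwords, plus the contributions of the two unpinned end segments. For any $a,b$, these lie between $0$ and $\ln k$ times the lengths of the segments, whose means are at most $1/\delta$. Letting the length tend to infinity in (3) gives
$$\theta=\sum_{m\ge1}\mathbb E\,G_m.\tag{16}$$

*Probability of repeats.* Let $r=L$ or $r=L+1$. A word $y_1\dots y_m$ with at least $r$ repeats is constant on the classes of some partition of $\{1,\dots,m\}$ into $m-r$ classes. There are at most $m^{2r}$ such partitions. Each has at least $m-2r$ singletons, and its classes have size at most $r+1\le6$.

Given the hidden path, the letters are independent. A singleton carries a non-pinning letter with probability at most $1-\delta$. The letters on a class of size $j$ coincide with probability at most $n^{1-j}\int|v|^jd\nu_n$. By (c),
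$$\Pr[\,y_1\dots y_m\text{ has no pinning letter and at least }r\text{ repeats}\,]\le c\,m^{2r}(1-\delta)^m\,n^{-r},\tag{17}$$
where $c$ does not depend on $m$ or $n$.

Since $G_m\le m\ln k$, equations (13) and (17) bound $n^L\,\mathbb E\,G_m$ by a summable function of $m$. We may therefore take the limit of $n^L\theta$ in (16) term by term.

*The limit.* Fix $m$, and let $\mathcal P$ run over the partitions of $\{1,\dots,m\}$ into $m-L$ classes. Words with fewer than $L$ repeats contribute nothing, by (13). Words with more than $L$ repeats have total weight $O(n^{-L-1})$, by (17). A word with exactly $L$ repeats is constant on the classes of exactly one $\mathcal P$.

The probability of $y_0\dots y_{m+1}$ is $n^{-m-2}Q_m(v_{y_0},\dots,v_{y_{m+1}})$, where
$$Q_m(v_0,\dots,v_{m+1})=\sum_{\mathbf x}\mathbf p(\mathbf x)\prod_{t=0}^{m+1}v_t(x_t).$$
Also $G_m$ is a function of the same vectors that does not depend on $n$. Thus
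$$n^L\,\mathbb E\,G_m=\sum_{\mathcal P}\int Q_mG_m\;d\nu_n^{\otimes(m-L+2)}+O(1/n),$$
with one integration variable for each class of $\mathcal P$ and one for each end letter.

The difference between two path energies is an affine function of the logarithms of the ratios. It vanishes either identically or on a null set. The boundaries of the pinning cones are null as well. So the bounded function $G_m$ is locally constant almost everywhere for the limiting measure. The polynomial $Q_m$ has degree at most $L+1\le5$ in each variable, so (c) gives uniform integrability. Hence
$$\boxed{\ \lim_{n\to\infty}n^L\theta=\kappa,\qquad\kappa=\sum_{m}\sum_{\mathcal P}\int Q_mG_m\;d\nu^{\otimes(m-L+2)}\in(0,\infty).\ }\tag{18}$$
Finiteness follows from (17). For positivity, take $m=2L$ and the classes $\{t,t+L\}$. By Section 4.2, $G_m=\ln2$ on a non-empty open set of ratios, which has positive measure by (b). The inner letters there do not pin, because the paths (15) differ at every inner site.

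### 5.3 The symmetric model in the regime $h>3J/2$.

We turn to the direct generalization of [1]. Let $n=k$ and
$$p(x'|x)\propto e^{J\delta_{xx'}},\qquad\pi(y|x)\propto e^{h\delta_{xy}},\qquad J,h>0.$$
For $k=2$ these $J,h$ are twice those of [1], so their ratio is the same. Up to a constant, a path pays $J$ for each *switch* $x_t\neq x_{t+1}$ and $h$ for each *mismatch* $x_t\ne y_t$. We denote distinct states by $A,B,C$.

Fix $M>2J/h$. On the run $a^M$, the constant path $a$ is the unique minimizer for any boundary states. Indeed, a path avoiding $a$ pays at least $Mh>2J$. Any other path that visits $a$ has a mismatch and no fewer switches. So such runs act as pinning letters, and they do so in all nearby models as well.

For $h>2J$ every letter pins, and $\theta=0$. For $h\le2J$, the two middle sites of $A^M\,BA\,B^M$ are optimally filled by both $AA$ and $BB$, so $\theta>0$.

Now let $h>3J/2$. In (1), put $y_0=a$ and $y_{m+1}=b$. Correcting two adjacent mismatches gains $2h$ and costs at most $3J$. Correcting a mismatch next to a switch gains $h$ and costs at most $J$. Both moves strictly lower the energy. They involve finitely many local configurations, so they also lower it in all sufficiently close models. In any such model, a mismatch of a minimizer must therefore have the form
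$$x_t=y_{t-1}=y_{t+1}\ne y_t.$$

If two minimizers differ at $t$, it follows that
$$\{x_t,x'_t\}=\{y_{t-1},y_t\}=\{y_t,y_{t+1}\}.$$
In the notation of Section 4.1, this gives $\alpha_{t+1}=\pm\alpha_t$ for $i\le t<j$. Near the symmetric model $K(\alpha,\alpha)>0$, so (11) forces $\alpha_i=\dots=\alpha_j$. For a generic channel this contradicts (12).

Hence *for $h>3J/2$, every sufficiently close model with a generic channel has $\theta=0$.* The stably degenerate models form an open set, so the model with $h=3J/2$ is not one of them either.

### 5.4 The symmetric model in the regime $h<3J/2$.

Let $k\ge3$. Fix an integer $\ell>3J/(2h)$ and consider the word
$$w=(AB)^\ell\,(CA)^\ell\,(BC)^\ell.$$
It consists of three blocks of $\ell$ two-letter *dimers*. On $ww$, take the closed path that stays in each of $A,B,C$ in turn for two blocks. It has $6\ell$ mismatches and three switches, so its energy per copy of $w$ is $3\ell h+3J/2$. We show that every closed path on a single copy of $w$ costs strictly more.

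Let such a path have $s$ switches, counted cyclically, and $3\ell+g$ matches. We need
$$sJ-gh>3J/2.\tag{19}$$
For a constant path $g\le-\ell$, and (19) holds. Otherwise $s\ge2$, and it suffices to prove
$$2s\ge3g+3,\tag{20}$$
because then $sJ-gh\ge\frac32J+(s-\frac32)(J-\frac23h)$. Inequality (20) is clear for $g\le0$, so let $g\ge1$.

Call a dimer *full* if both its letters are matched, and *missed* if neither is. If their numbers are $d$ and $z$, then $g=d-z$. Each full dimer contains a switch.

Consider the $d$ cyclic gaps between consecutive full dimers. Shifting $w$ by one block amounts to relabelling the states, so it suffices to examine a gap that starts after $AB$. If it has no switch, it stays in $B$ and ends at $BC$, and so it misses the dimers $CA$. Thus at most $z$ gaps have no switch, and
$$s\ge2d-z=2g+z.$$

Suppose that $s=2g$. Then $z=0$, and every gap has exactly one switch. If a gap starting after $AB$ contained a whole block, it would contain $(CA)^\ell$, so it could not end at $CA$. With one switch it could not end at $BC$ either. It would then have the form $B\dots BA\dots A$ and cover $(CA)^\ell(BC)^\ell$, which forces a missed dimer. So every block contains a full dimer, and $g\ge3$.

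We have shown that $s\ge2g+1$, or else $s=2g$ with $g\ge3$. Both cases give (20), and (19) follows.

The strict inequalities (19) persist in all nearby models. In any such model, let $D_{ab}$ be the least energy of a path on $w$ with $x_0=a$ and $x_{|w|}=b$. Regard $D$ as weights on the complete directed graph on the states, with loops. By (19), no loop attains the least mean weight of a cycle. Subtract this least mean from all weights. Then all cycles have non-negative weight, and some simple cycle $Z$ of length $|Z|\ge2$ has weight zero.

Fix a vertex $a$ of $Z$. Among the closed routes from $a$ whose length is not divisible by $|Z|$, let $W$ have least weight. This set contains the loop at $a$. The minimum exists because the weights are non-negative integer combinations of finitely many non-negative cycle weights.

The routes $ZW$ and $WZ$ have the same weight as $W$, so both are optimal for their length $r$. They are distinct: commuting words are powers of a common word, and $Z$ is simple, so otherwise $|Z|$ would divide $|W|$.

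Let $w'$ be $w^r$ without its last letter. We have found $\mathcal N_{aa}(w')\ge2$. Hence $a^Mw'a^M$ has at least two minimizers for all boundary states, and $\theta>0$ by (3). Combining this with Sections 5.1 and 5.3, we obtain:
$$\textit{the symmetric model is stably degenerate if and only if }\ k\ge3\ \textit{ and }\ h<3J/2.\tag{21}$$

## 6 Discussion

Exponential degeneracy of MAP estimation has two sources. One is a numerical coincidence between probabilities, and almost any perturbation removes it. This is the mechanism in the binary model of [1, 2], as in the ferromagnetic $\pm h$ Ising chain [3]. The other is frustration of the hidden process itself. It produces optimal paths with identical transition and emission counts, and no change of the parameters can separate them. The expectation in [1] that degeneracy persists in more general models is thus correct for frustrated processes, although the process studied there is not one of them.

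The closest earlier observation is due to Kuo [4]. For Markov chains without observations, he noted that paths with equal transition counts tie on whole regions of parameters, and he obtained such paths by moving cycles. The step from $ZW$ to $WZ$ in Section 5.4 is of this kind. Pachter and Sturmfels [10] describe the optimal counts for an HMM as vertices of a Newton polytope. In their language, we determine for which hidden processes an optimal vertex can carry several paths, and how much entropy these paths produce.

The signed graph of pairs is a directed version of a graph used by Kolmogorov and Živný [7] to classify valued constraint problems. There, and in [8], supermodularity with respect to an ordering of the states separates tractable from hard optimization on general networks. Section 3.3 shows that essentially the same condition governs uniqueness on a chain. Deineko et al. [8] show that a failure of this condition is visible on at most four states. The bound (10) concerns a different quantity, the length of a walk that must follow the direction of time. For TP$_2$ matrices, generic uniqueness can also be deduced from the lattice property of minimizers [11]. Finally, the vanishing of ground-state entropy as discrete disorder approaches a continuum was studied for spin glasses in [12]. Equation (18) gives the exact rate in the present setting.

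Two limitations should be kept in mind. First, when a small perturbation removes the entropy, the former solutions remain nearly optimal, so $\theta=0$ does not mean that they are negligible at a fixed positive temperature. Second, we assumed that all transitions are allowed. It would be interesting to know whether forbidden transitions can produce exponents larger than four. Another open point is the smallest alphabet that supports stable degeneracy for a given frustrated process; we have shown only that it has at most $L+3$ letters.
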